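# Practical stabilization of integrator chains with unmatched perturbations and unknown bounds: solvability and cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled chains of integrators under state feedback, where every equation may carry an uncertain positive gain and a perturbation. The designer knows which variables may drive each perturbation, but knows no bound and no growth rate. Each perturbation is either allowed to persist at the origin or is at most linear near it. We prove that global practical stabilization of the state is possible if and only if the variables admit a certain ordering. If they do, an explicit locally Lipschitz controller succeeds. If they do not, every causal controller fails, even for known linear bounds of sufficient size. We then determine the cost of regulating part of the state to accuracy ε. For ordered systems with bounded gains and power-law perturbation bounds, of known exponents at least one, a linear program gives the optimal order in ε of the control amplitude. Our controller attains this order without knowing the constants. Finally, for unit gains and affine bounds, a switched linear feedback that knows only the desired amplitudes matches every informed causal controller, up to dimension-dependent factors in the bounds and the amplitudes.

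## I. Introduction

Uncertainty in a physical system need not enter through the actuator, and its size is often unknown. Sliding mode control is insensitive to perturbations that satisfy the matching condition [2]. When their bounds are known, Levant's higher order controllers [3] stabilize a perturbed chain of integrators of any length in finite time.

When the bounds are unknown, one asks for a prescribed accuracy without overestimation of the control. Plestan et al. [4] let the gain rise and fall, and obtain a neighborhood that depends on the bounds. Chitour, Harmouche and Laghrouche [1] remove this dependence, at any order, with a gain that grows near the boundary of the target set. This barrier method was developed further in [5], [6], [7]. In all these works only the last equation of the chain is perturbed.

Unmatched perturbations have mostly been treated under triangular structures. Funnel control [8] uses no plant parameters, and Bechlioulis and Rovithakis [9] handle lower triangular systems with unknown nonlinearities by a cascade of barriers. Labbadi and Efimov [10] use growing gains against additive unmatched terms. Upper triangular systems call for low gains instead: see Teel [11], Marconi and Isidori [12] for time-varying uncertainty with known bounds, and Ye [13] for a switching adaptive design. Sepulchre, Janković and Kokotović [14] interlace backstepping and forwarding, and describe structural obstacles to stabilization. Liu [15] backsteps through several chains in a mixed order.

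The closest exact criterion we know is due to Wei [16]. He characterizes the patterns of arbitrarily large time-varying uncertainty for which a single-input linear system is quadratically stabilizable by a linear feedback, designed from the bounds. Sufficient conditions for several inputs are given in [17]. Such results do not decide what other controllers can do, since nonlinear feedback can outperform linear feedback under time-varying uncertainty [18]. They also leave out unknown nonlinear growth, persistent perturbations and the control effort.

In this paper we determine which perturbations of integrator chains can be handled with unknown bounds, and at what cost. For perturbations that are persistent or at most linear near the origin, we give a necessary and sufficient ordering condition. Under it, one explicit controller works globally, whatever the growth of the perturbations. When the whole state is regulated, each input asymptotically exceeds its matched perturbation, divided by the gain, by at most O(ε). When only some states are regulated, the inputs may have to grow as ε decreases. For ordered systems with power-law bounds we find the exact order of this growth, and our controller attains it. The converse statements all follow from one lower bound, valid for every causal controller and every convex perturbation bound.

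Section II contains the problem, the controller, the theorems and their proofs. Section III works out examples, and Section IV concludes.

## II. Adaptive Controllers for Perturbed Chains

Consider finitely many chains. The $j$-th has states $z_{j,1},\dots,z_{j,r_j}$ and input $u_j=z_{j,r_j+1}$. We write a single letter $v$ for an index $(j,i)$, and $v^\pm=(j,i\pm1)$ for its neighbors. Let $\Sigma$ be the set of state indices, $V$ the set of state and input indices, and $N$ the cardinality of $V$. An index is a *head* if $i=1$, and *interior* if it has two neighbors.

An extra index $0$, with $z_0\equiv1$, represents persistent perturbations. For $S\subset V\cup\{0\}$, put $|z|_S=\sum_{w\in S}|z_w|$. We write $|z|$ for the vector $(|z_v|)_{v\in V}$, and $\operatorname{sat}(x)=\max(-1,\min(1,x))$.

The system is
$$\dot z_v=\gamma_v(t,z)\,z_{v^+}+\varphi_v(t,z),\qquad v\in\Sigma, \tag{1}$$
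where $z=(z_v)_{v\in V}$ includes the inputs. The functions $\gamma_v,\varphi_v$ are measurable in $t$ and continuous in $z$.

A *pattern* consists of sets $S_v\subset V\cup\{0\}$ for $v\in\Sigma$, exponents $q_{vw}\ge1$ for $w\in S_v$, and a set $R\subset\Sigma$ of regulated states. We assume that, for some nondecreasing $\mu:\mathbb R_+\to[1,\infty)$,
$$\frac1{\mu(|z|_{S_v})}\le\gamma_v\le\mu(|z|_{S_v}),\qquad |\varphi_v|\le\mu(|z|_{S_v})\sum_{w\in S_v}|z_w|^{q_{vw}}. \tag{2}$$
The designer knows the pattern and measures the state, but does not know $\mu$.

The pattern is *basic* if all $q_{vw}=1$. A basic pattern allows $\varphi_v$ to be any locally Lipschitz function of the variables in $S_v$ that vanishes at the origin. If $0\in S_v$, it allows any continuous function of these variables. The system of [1] is a single chain with $R=\Sigma$, $S_r=\{0\}$ and all other $S_v$ empty.

We first fix the class of controllers to which the negative results apply.

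**Definition 1.** Let $m_v:\mathbb R_+^V\to\mathbb R_+$, $v\in\Sigma$, be continuous and convex. The *test system with bound $m$* is
$$\dot z_v=z_{v^+}+\sigma_v(t)\,m_v(|z|),\qquad v\in\Sigma, \tag{3}$$
where $\sigma:\mathbb R_+\to[-1,1]^\Sigma$ is measurable. A *causal controller* assigns to each initial state and each $\sigma$ a trajectory of (3) on $\mathbb R_+$, with locally integrable inputs. The restriction of this trajectory to $[0,t]$ must depend only on the initial state and on $\sigma$ almost everywhere in $[0,t]$.

Let $b\in(0,\infty]^V$ be finite on $\Sigma$. The controller *guarantees $b$* from an initial state if $\limsup_{t\to\infty}|z_v(t)|\le b_v$ for every $v\in V$ and every $\sigma$.

A causal controller may be nonlinear, have unlimited memory, know $m$, and observe the current perturbation.

**Definition 2.** A basic pattern is *practically stabilizable with unknown bounds* if, for every $\varepsilon\in(0,1]$, there is a controller, independent of $\mu$ and causal on the test systems satisfying (2), with the following properties.

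- For every system (1)–(2), every closed-loop trajectory is defined on $\mathbb R_+$, has bounded state, and eventually satisfies $|z|_R<\varepsilon$.
- For each constant $\mu$, the quantity $\limsup_{t\to\infty}|z|_\Sigma$ has a bound independent of the initial state and of $\gamma,\varphi$.

For $R=\Sigma$ the second property follows from the first, and we recover the objective of [1].

### A. The adaptive controller

**Definition 3.** A total order $\prec$ on $V\cup\{0\}$ is *admissible* if

- (O1) $w\prec v^+$ whenever $w\in S_v$;
- (O2) $v\prec0$ whenever $v\in R$;
- (O3) no interior index is above both of its neighbors.

The pattern is *ordered* if it has an admissible order.

**Remark 1.** A greedy test decides this property. Repeatedly delete an index that could be the largest of the remaining ones without violating (O1)–(O3) among them. If an admissible order exists, its largest remaining index can always be deleted. Conversely, if all indices get deleted, the reverse order of deletion is admissible.

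**Definition 4.** *Weights* are real numbers $(p_v)_{v\in V}$ such that, with $p_0=0$,
$$p_{v^+}\le q_{vw}\,p_w\ \ (w\in S_v),\qquad p_v\ge1\ \ (v\in R),\qquad 2p_v\ge p_{v^-}+p_{v^+}\ \ (v\text{ interior}). \tag{4}$$

The dilation weights of [1] are affine along the chain. Here they are only concave, as in homogeneity with monotone degrees [19].

**Lemma 1.** *An ordered pattern has weights. For any weights $p$, it has an admissible order in which $p_w<0$ implies $0\prec w$.*

*Proof.* Fix an admissible order. Put $p_v=1$ for $v\prec0$, and choose the other $p_v$ in increasing order, each sufficiently negative. This gives (4). Indeed, the largest index in the first inequality is $v^+$, and the largest in the third is a neighbor of $v$.

Given any weights $p$, sort the indices by increasing $n_v=\max(-p_v,0)$, and break ties with the old order. For $w\in S_v$ we have $n_w\le n_{v^+}$, since $q_{vw}\ge1$. Also $n$ vanishes on $R\cup\{0\}$. Hence (O1) and (O2) persist. The sequence $n$ is convex along each chain. An index above both neighbors would therefore be tied with both, contradicting (O3) for the old order. ∎

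Fix weights $p$, an order as in Lemma 1, and $\varepsilon\in(0,1]$. Call a state $v$ *ascending* if $v\prec v^+$, and *descending* otherwise. By (O3), along each chain the descending states come first and the ascending ones follow.

The controller has a scalar state $\theta>0$ and builds a reference $\xi_v$ for each variable. Set
$$\delta_v=\begin{cases}\theta,&\theta\ge1,\\ \theta^{p_v},&\theta\le1,\end{cases}\qquad y_v=\frac{z_v}{\delta_v},\qquad e_v=y_v-\xi_v\quad(v\in V),\qquad \omega_v=\frac{\delta_{v^+}}{\delta_v}\quad(v\in\Sigma). \tag{5}$$
Let $F(e)=e/(1-|e|)$ on $(-1,1)$, and $h=\operatorname{arsinh}$. Put $\xi_v=0$ at the heads, and
$$\begin{aligned}
\xi_{v^+}&=-F(e_v)&&\text{if $v$ is ascending},\\
\dot\xi_{v^+}&=-\omega_v\operatorname{sat}\big(\xi_{v^+}+h(e_v)\big),\quad \xi_{v^+}(0)=0&&\text{if $v$ is descending},\\
z_v&=\delta_v\,\xi_v&&\text{if $v$ is an input}.
\end{aligned} \tag{6}$$
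The last line is the control law, and it makes $e_v=0$ at the inputs. Finally, let $\theta(0)=2^N(1+|z(0)|_\Sigma)$ and
$$\dot\theta=-\theta\,\chi\,\frac{\min_{v\in\Sigma}\omega_v}{1+|y|_\Sigma},\qquad \chi=\operatorname{sat}\Big(\max\Big\{0,\ \frac{2\theta(1+|y|_R)}{\varepsilon}-1\Big\}\Big). \tag{7}$$
This controller is locally Lipschitz on its domain and has no algebraic loop.

**Remark 2.** The first line of (6) is the barrier stage of [9], similar to the gain of [1]. It bounds its error in advance, but not the speed of the reference that it produces. The second line does the opposite: it bounds that speed in advance, but not its error. This is what allows the two kinds of stages to be combined without any knowledge of $\mu$. The use of saturation in forwarding goes back to [11], and (7) resembles the zooming of [20].

The next two theorems are the main results.

**Theorem 1.** *Let the pattern be ordered. For every system (1)–(2), every maximal solution under the controller (5)–(7) is defined on $\mathbb R_+$, all closed-loop signals are bounded, and*
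$$\limsup_{t\to\infty}|z(t)|_R\le\varepsilon/2 .$$
*If $\mu$ is constant, or if all weights are nonnegative, then also*
$$\limsup_{t\to\infty}|z_v(t)|\le C\varepsilon^{p_v},\qquad v\in V, \tag{8}$$
*where $C$ depends only on the pattern, $p$, $\mu$ and the initial state. If $\mu$ is constant and the pattern is basic, then $C$ does not depend on the initial state.*

Put $\Lambda=15^{N^2}$ and $C_N=25\Lambda$. For $M\ge1$ let $m^M_v(a)=M\sum_{w\in S_v}a_w^{q_{vw}}$, with $a_0=1$. The test system with bound $m^M$ satisfies (2) with $\mu\equiv M$.

**Theorem 2.**

*(a) A basic pattern is practically stabilizable with unknown bounds if and only if it is ordered. If it is not ordered and $M=C_N$, then no causal controller for the bound $m^M$ guarantees, from every initial state, a vector $b$ with $b_v\le1/C_N$ on $R$.*

*(b) For every ordered pattern and every $M\ge1$, there is $c>0$ with the following property. Let $\varepsilon\in(0,1)$. Suppose that a causal controller for the bound $m^M$ guarantees $b$ from at least one initial state, with $b_v\le\varepsilon$ on $R$. Then there are weights $p$ such that*
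$$b_v\ge c\,\varepsilon^{p_v}\qquad\text{for all }v\in V.$$

**Remark 3.** Fix an ordered pattern, a constant $\mu$, and an input $v$. Suppose that the linear program "maximize $p_v$ subject to (4)" has a finite value $p_v^*$. By (8) and Theorem 2(b), the least asymptotic amplitude of this input compatible with accuracy $\varepsilon$ has exact order $\varepsilon^{p_v^*}$. Knowing the bounds does not improve this order.

### B. Proof of Theorem 1

We first treat each kind of stage separately.

**Lemma 2.** *Let $K\ge1$. On $[0,T)$, let $\dot e=\omega(t)(\gamma(t)\xi+d(t))$, where $\omega$ is positive and continuous, $1/K\le\gamma\le K$, $|d|\le K$ and $|e(0)|\le1/2$. Suppose that one of the following holds:*

*(i) $|e|<1$ and $\xi=-F(e)$;*

*(ii) $\dot\xi=-\omega\operatorname{sat}(\xi+h(e))$ and $\xi(0)=0$.*

*Then $e$, $\xi$ and $\dot\xi/\omega$ are bounded by a constant depending only on $K$.*

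*Proof.* After a change of time we may take $\omega=1$.

In case (i), $|e|$ decreases whenever $|F(e)|>K^2$, and $|F(e(0))|\le1$. Hence $|\xi|\le K^2$. Since $F'(e)=(1+|\xi|)^2$, the derivative $\dot\xi=-F'(e)(\gamma\xi+d)$ is bounded too.

In case (ii), $|\dot\xi|\le1$. Fix $t<T$, and put $E=\max_{[0,t]}|e|$. On $[0,t]$, $|\xi|$ decreases whenever it exceeds $h(E)$. Thus $|\xi|\le h(E)$ and $|\dot e|\le K(h(E)+1)$.

Let $e_*=\sinh(K^2+1)$, and consider a maximal subinterval of $[0,t]$ on which $e>e_*$. At its left endpoint $e=e_*$. On this interval, $\dot\xi=-1$ whenever $\xi\ge-K^2$. After a time at most $h(E)+K^2$, we therefore have $\xi\le-K^2$, and hence $\dot e\le0$, for the rest of the interval. The case $e<-e_*$ is symmetric. It follows that
$$E\le e_*+K\big(h(E)+1\big)\big(h(E)+K^2\big).$$
As $h$ grows logarithmically, this bounds $E$ in terms of $K$. ∎

*Step 1: the closed loop.* The closed loop is a Carathéodory system on the open set where $\theta>0$ and $|e_v|<1$ for every ascending $v$. Its right-hand side is bounded on compact subsets. At $t=0$ we have $|y_v|\le2^{-N}$ on $\Sigma$. Since $|F(e)|\le2|e|$ for $|e|\le1/2$, induction along each chain gives $|e_{j,i}(0)|\le(2^i-1)2^{-N}\le1/2$ for $i\le r_j$. So solutions exist. Consider a maximal one, defined on $[0,T)$.

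The function $\theta$ is nonincreasing. With $\delta_0=y_0=1$, the inequalities (4) give
$$\omega_{v^-}\le\omega_v\quad(v\text{ interior}),\qquad \delta_w^{q_{vw}}\le\theta(0)^{q_{vw}-1}\,\delta_{v^+}\quad(w\in S_v). \tag{9}$$
For $v\in\Sigma$, almost everywhere,
$$\dot e_v=\omega_v(\gamma_v\xi_{v^+}+d_v),\qquad d_v=\gamma_ve_{v^+}+\frac{\varphi_v}{\delta_{v^+}}+g_v-\frac{\dot\xi_v}{\omega_v}, \tag{10}$$
where $g_v=-y_v\dot\delta_v/(\delta_v\omega_v)$. By (7), $|g_v|\le\max(1,|p_v|)\,\chi$. Moreover, $\theta$ decreases only when $\theta(1+|y|_R)>\varepsilon/2$, so
$$\theta\ge\frac{\varepsilon}{2\big(1+\sup_{[0,T)}|y|_R\big)}. \tag{11}$$

*Step 2: boundedness.* We show, by induction along $\prec$, that each $y_w$, $w\in V$, is bounded on $[0,T)$. Assume this for all indices below $w$.

Let $v$ be a state with $v^+\preceq w$, and let $k\in S_v$. By (O1), $k\prec w$, so $y_k$ is bounded. If $p_k\ge0$, then $\delta_k\le\theta(0)$. If $p_k<0$, then $0\prec k\prec w$. In that case (O2) and the induction hypothesis bound $|y|_R$, and (11) bounds $\delta_k$. In both cases $z_k$ is bounded. By (2) and (9), the functions $\gamma_v$, $1/\gamma_v$ and $\varphi_v/\delta_{v^+}$ are bounded.

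Now let $c$ be the $\prec$-smallest index in the chain of $w$. It is an ascending state or the input, so $|e_c|<1$.

The descending states $v$ of this chain with $v^+\preceq w$ form a consecutive block, possibly empty, that ends at $c^-$. Each is a head or has a descending predecessor, so $|\dot\xi_v|\le\omega_v$ by (6) and (9). Run through the block backwards. At each step $e_{v^+}$ is already bounded, so $d_v$ is bounded. Lemma 2(ii) then bounds $e_v$ and $\xi_{v^+}$.

The ascending states $v$ of the chain with $v^+\preceq w$ form a consecutive block, possibly empty, that starts at $c$. For each of them $|e_{v^+}|<1$, and at the start $|\dot\xi_c|\le\omega_c$. Run through the block forwards. At each step $\dot\xi_v/\omega_v$ is already bounded, so $d_v$ is bounded. Lemma 2(i) bounds $\xi_{v^+}$ and $\dot\xi_{v^+}/\omega_v$. By (9), the latter bound is the one needed at the next step.

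Thus, for every state $v$ of the chain with $v^+\preceq w$,
$$|e_v|+|\xi_{v^+}|+|\dot\xi_{v^+}|/\omega_v\le C. \tag{12}$$
The reference $\xi_w$ is either zero or bounded by (12) with $v=w^-$. The error $e_w$ satisfies $|e_w|<1$ unless $w$ is descending, and then (12) applies with $v=w$. Hence $y_w=e_w+\xi_w$ is bounded. This completes the induction, and proves (12) for all $v\in\Sigma$.

*Step 3: convergence.* By (11), $\theta$ is bounded away from zero. By (12), the errors of the ascending states stay away from $\pm1$. The solution remains in a compact subset of the domain, so $T=\infty$.

By (7), $\chi$ is at most a constant multiple of $-\dot\theta$, so it is integrable. It is also Lipschitz in $t$, since $\theta$ and the $y_v$, $v\in\Sigma$, are bounded and have bounded derivatives. Hence $\chi\to0$, that is,
$$\limsup_{t\to\infty}\ \theta(1+|y|_R)\le\varepsilon/2 .$$
Eventually $\theta<1$, and then $\delta_v\le\theta$ on $R$. This gives $\limsup|z|_R\le\varepsilon/2$.

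*Step 4: the constants.* In Step 2, $\varepsilon$ entered only through (11), which served to bound the argument of $\mu$ when some $p_k<0$. If $\mu$ is constant or all weights are nonnegative, we therefore have $|y|_V\le C$ with $C$ independent of $\varepsilon$, and the same is true of (12). Then $\lim\theta$ lies between $\varepsilon/(2+2C)$ and $\varepsilon/2$, which gives (8).

The initial state entered the bounds only through $\theta(0)$, in (9) and in the argument of $\mu$. Both dependences disappear when $\mu$ is constant and the pattern is basic. ∎

### C. Proof of Theorem 2

The proof rests on the following inequalities for a vector of amplitudes $a\in(0,\infty)^V$:
$$m_v(a)<5\,a_{v^+}\quad(v\in\Sigma),\qquad a_v^2<8\,a_{v^-}a_{v^+}\quad(v\text{ interior}). \tag{13}$$
The first says that each variable dominates the perturbation that it has to cancel. The second has the form of Landau's inequality between a function and its first two derivatives. The difficulty is to enforce all of them at once, with a single perturbation, against an arbitrary controller.

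**Proposition 1.** *Consider the test system with any continuous convex bound $m$. If a causal controller guarantees $b$ from every initial state, then (13) has a solution with $a_v<2b_v$ for all $v$. If (13) is known to have some solution, it suffices that $b$ be guaranteed from one initial state.*

We use the following theorem of the alternative [21]. If finitely many real convex functions on a nonempty convex set are nowhere simultaneously negative, then some combination of them, with nonnegative coefficients not all zero, is nonnegative on the whole set.

*Proof.* Suppose that (13) has no solution with $a_v<2b_v$ for all $v$.

*Step 1: multipliers.* Attach two variables $x_v,x'_v>0$ to each interior index. On the convex set defined by $a\in(0,\infty)^V$ and $a_v^2\le8x_vx'_v$, consider the convex functions
$$m_v(a)-5a_{v^+},\qquad x_v-a_{v^-},\qquad x'_v-a_{v^+},\qquad a_v-2b_v\ \ (\text{when }b_v<\infty).$$
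They are nowhere simultaneously negative. Let $\alpha_v,\beta_v,\beta'_v,\nu_v\ge0$ be the corresponding multipliers.

For fixed $a$, the infimum of $\beta_vx_v+\beta'_vx'_v$ is $A_va_v$, where $A_v=\sqrt{\beta_v\beta'_v/2}$. By continuity we obtain, for all $a\in\mathbb R_+^V$,
$$\sum_{v\in\Sigma}\alpha_v\big(m_v(a)-5a_{v^+}\big)+\sum_{v\text{ interior}}\big(A_va_v-\beta_va_{v^-}-\beta'_va_{v^+}\big)\ \ge\sum_{b_v<\infty}\nu_v(2b_v-a_v). \tag{14}$$

We record two facts.

- If (13) has a solution, then $\nu\ne0$. Indeed, the first three families of functions can then be made simultaneously negative.
- If $\nu=0$, then some $\alpha_v$ or $A_v$ is positive. Otherwise (14) would force $\beta=\beta'=0$, and all multipliers would vanish.

*Step 2: a function of Chetaev type.* For each interior $v$ with $A_v>0$, define the linear form
$$\ell_v(z)=A_vz_{v^-}+\beta'_vz_v .$$
A state $z_v$ occurs in at most two of these forms. As the signs vary, its coefficient in a signed sum $\sum\pm\ell_k$ therefore takes at most two absolute values. One of the three numbers $\alpha_v,3\alpha_v,5\alpha_v$ is at distance at least $\alpha_v$ from both values. Call it $\tilde\alpha_v$.

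Let $\mathcal L$ consist of the forms $\ell_v$ and the forms $\tilde\alpha_vz_v$, $v\in\Sigma$. Put
$$\Phi(z)=\sum_{\ell\in\mathcal L}|\ell(z)| .$$
This is a seminorm on the state space. By construction, in every signed sum $P=\sum_{\ell\in\mathcal L}\pm\ell$, the coefficient $P_v$ of $z_v$ satisfies $|P_v|\ge\alpha_v$.

*Step 3: the perturbation.* Fix an initial state. Choose $\eta>0$ with $2\eta\sum_{A_v>0}A_v/\beta'_v\le1$, and put $\rho(t)=\eta\exp(-t)$. We define $\sigma$ on successive intervals $[t_i,t_{i+1})$, starting from $t_0=0$.

At time $t_i$, choose signs $s_\ell=\pm1$ with $s_\ell\,\ell(z(t_i))=|\ell(z(t_i))|$, and let $P=\sum s_\ell\,\ell$. From $t_i$ on, apply constant signs $\sigma_v$ with $\sigma_vP_v=|P_v|$. Let $t_{i+1}$ be the first time in $(t_i,t_i+1]$ at which $\Phi(z(t)-z(t_i))=\rho(t)$, or $t_i+1$ if there is none.

By causality, later choices do not change the trajectory already built. The times $t_i$ cannot converge to a finite $t_*$. If they did, extend $\sigma$ by zero after $t_*$. The resulting state is continuous at $t_*$, whereas $\Phi(z(t_{i+1})-z(t_i))\ge\rho(t_*)$ for all large $i$.

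*Step 4: growth of $\Phi$.* On $[t_i,t_{i+1}]$ we have $s_\ell\,\ell(z)\ge|\ell(z)|-2\rho$ for every $\ell\in\mathcal L$. Take $\ell=\ell_v$. Since $|\ell_v(z)|\ge\beta'_v|z_v|-A_v|z_{v^-}|$ and $2A_v^2/\beta'_v=\beta_v$,
$$s_\ell A_vz_v=\frac{A_v}{\beta'_v}\big(s_\ell\,\ell_v(z)-s_\ell A_vz_{v^-}\big)\ge A_v|z_v|-\beta_v|z_{v^-}|-\frac{2A_v}{\beta'_v}\rho .$$

The derivative of $P(z)$ along (3) is the sum of three kinds of terms.

- The perturbations contribute $\sum_v|P_v|\,m_v(|z|)\ge\sum_v\alpha_vm_v(|z|)$.
- The unperturbed derivative of $\pm\tilde\alpha_vz_v$ is at least $-5\alpha_v|z_{v^+}|$.
- The unperturbed derivative of $s_\ell\,\ell_v$ is $s_\ell(A_vz_v+\beta'_vz_{v^+})$. It is at least $A_v|z_v|-\beta_v|z_{v^-}|-\beta'_v|z_{v^+}|-2\rho A_v/\beta'_v$.

Their sum is at least the left-hand side of (14) at $a=|z|$, minus $\exp(-t)$. We also have $\Phi\ge P$, with equality at $z(t_i)$. Integrating over the successive intervals gives, for all $t\ge0$,
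$$\Phi(z(t))\ge\Phi(z(0))-1+\int_0^t\sum_{b_v<\infty}\nu_v\big(2b_v-|z_v(\tau)|\big)\,d\tau. \tag{15}$$

*Step 5: contradiction.* Suppose that $\nu\ne0$, and start from any state from which $b$ is guaranteed. The integrand in (15) is eventually at least $\frac12\sum\nu_vb_v>0$. Hence $\Phi(z(t))\to\infty$, although $b$ is finite on $\Sigma$. By the first fact of Step 1, this proves the second assertion of the proposition.

Suppose that $\nu=0$. By the second fact, $\Phi\not\equiv0$. Choose the initial state so that $\Phi(z(0))-1$ exceeds the maximum of $\Phi$ on the box $\{|z_v|\le b_v,\ v\in\Sigma\}$. Then (15) shows that $b$ is not guaranteed from this state. ∎

**Corollary 1.** *Let each $m_v$ be affine with nonnegative coefficients, constant term included. Suppose that a causal controller for the bound $C_Nm$ guarantees $b$ from every initial state. Then there is $a\in(0,\infty)^V$ with*
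$$5\,m_v(a)<a_{v^+}\ \ (v\in\Sigma),\qquad 28\,a_v^2<a_{v^-}a_{v^+}\ \ (v\text{ interior}),\qquad a_v<2\Lambda b_v\ \ (v\in V). \tag{16}$$

*Proof.* Apply Proposition 1 to $C_Nm$, and multiply the component $(j,i)$ of the resulting vector by $15^{i^2}\in[1,\Lambda]$. Each ratio $a_{v^-}a_{v^+}/a_v^2$ is multiplied by $225>8\cdot28$. Each $m_v(a)$ is multiplied by at most $\Lambda=C_N/25$. ∎

*Proof of Theorem 2(a).* Sufficiency is Theorem 1. On the test systems the closed loop has unique solutions, so the controller is causal.

Conversely, suppose that a causal controller for $m^M$, with $M=C_N$, guarantees $b$ from every initial state, with $b_v\le1/C_N$ on $R$. Definition 2 would provide such a controller. Apply Corollary 1 to $m_v(a)=\sum_{w\in S_v}a_w$. Sort $V\cup\{0\}$ by increasing $a_v$, with $a_0=1$ and ties broken arbitrarily. The first inequality in (16) gives (O1), and the second gives (O3). The third gives $a_v<1$ on $R$, which is (O2). So the pattern is ordered. ∎

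*Proof of Theorem 2(b).* First, (13) has a solution for $m=m^M$. To find one, choose the $a_v$ in increasing admissible order, each sufficiently large. By (O1), $m_v$ involves only indices below $v^+$. By (O3), the largest of $v^-,v,v^+$ is never $v$.

Proposition 1 now gives a solution $a$ of (13) with $a_v<2b_v$ for all $v$. Put $L=\log(1/\varepsilon)$ and $\tilde p_v=-(\log a_v)/L$. Taking logarithms shows that $\tilde p$ violates each inequality in (4) by at most $(\log8)/L$.

By Hoffman's theorem [22], the distance from a point to a nonempty polyhedron is at most a constant times its largest violation of the defining inequalities. The constant depends only on those inequalities. The polyhedron (4) is nonempty by Lemma 1. So there are weights $p$ with $|p_v-\tilde p_v|\le H/L$, where $H$ depends only on the pattern. Therefore $b_v>a_v/2\ge\frac12\exp(-H)\,\varepsilon^{p_v}$. ∎

**Remark 4.** The construction in Proposition 1 only ever prolongs a single trajectory. It therefore also applies to a feedback whose Carathéodory solutions are not unique, provided that all maximal solutions are global and obey the guaranteed bounds.

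### D. Asymptotic bounds for the control

We give two results on overestimation relative to the unknown bounds. The first extends the asymptotic control bound of [1] to every ordered pattern with $R=\Sigma$.

In that case only inputs can lie above $0$. Hence the numbers $p_v=1$ for $v\prec0$, and $p_v=0$ otherwise, are weights.

**Proposition 2.** *Let the pattern be ordered with $R=\Sigma$, and use these weights in (5)–(7). For every system (1)–(2) and every input $u=z_{v^+}$,*
$$\limsup_{t\to\infty}|u(t)|\le\operatorname*{ess\,lim\,sup}_{t\to\infty}\left|\frac{\varphi_v(t,z(t))}{\gamma_v(t,z(t))}\right|+C\varepsilon,$$
*where $C$ depends only on the pattern, $\mu$ and the initial state.*

*Proof.* If $v^+\prec0$, this follows from (8). Otherwise $v\prec0\prec v^+$, and $v$ is ascending. For large $t$ we have $\theta\le\varepsilon$, $\delta_{v^+}=1$, $u=-F(e_v)$ and $\omega_v=1/\theta$. If $v$ is not a head, then also $\omega_{v^-}=1$.

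The weights are nonnegative, so the bounds on $1/\gamma_v$ and in (12) do not depend on $\varepsilon$. By (10), $|d_v-\varphi_v|\le\chi+C\varepsilon$, and $\chi\to0$. Moreover, where $e_v\neq0$,
$$\tfrac{d}{dt}|e_v|\le-\omega_v\gamma_v\big(|u|-|d_v|/\gamma_v\big).$$
Here $\omega_v\gamma_v$ is bounded away from zero, and $|u|$ is an increasing function of $|e_v|$. Hence $\limsup|u|\le\operatorname{ess\,lim\,sup}|d_v|/\gamma_v$, and the claim follows. ∎

The second result concerns numerical bounds, with no assumption on the pattern. Its switching rule is the classical one of Fu and Barmish [23]. The comparison with all causal controllers comes from Corollary 1.

**Theorem 3.** *For every $b\in(0,\infty)^V$ there is a switched linear state feedback, depending only on $b$ and the chain lengths, with the following property. Let $m$ be any affine bound with nonnegative coefficients. Suppose that some causal controller for the bound $C_Nm$ guarantees $b$ from every initial state. Then, for every system (1) with $\gamma_v\equiv1$ and $|\varphi_v|\le m_v(|z|)$, the feedback switches finitely many times and gives*
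$$\limsup_{t\to\infty}|z_v(t)|\le C_N\,b_v\qquad\text{for all states and inputs }v.$$

*Proof.* For $a\in(0,\infty)^V$, define along each chain $e_v=z_v/a_v+4e_{v^-}$, where $e_{v^-}=0$ at a head. Choose the inputs so that $e_v=0$ at the input indices. This is a linear state feedback.

Put $E=\max_v|e_v|$, $\omega_v=a_{v^+}/a_v$ and $\omega=\min_v\omega_v$. Then $|z_v|\le5Ea_v$ on $V$, and
$$\dot e_v=\omega_v\Big(-4e_v+e_{v^+}+\frac{\varphi_v}{a_{v^+}}\Big)+4\dot e_{v^-},\qquad v\in\Sigma .$$

Suppose that $a$ satisfies (16) and that $E\ge1$. Then $|\varphi_v|\le5E\,m_v(a)\le Ea_{v^+}$, and $28\omega_{v^-}\le\omega_v$ at interior indices. Induction along each chain gives $4|\dot e_{v^-}|\le\omega_vE$ and $|\dot e_v|\le7\omega_vE$. At an index where $|e_v|=E$, we obtain $\frac d{dt}|e_v|\le-\omega_vE$. Therefore, from any starting time $t_0$,
$$E(t)\le\max\big\{1,\ E(t_0)\exp(-\omega(t-t_0))\big\}. \tag{17}$$

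Now enumerate the rational vectors with $0<a_v<2\Lambda b_v$, and apply their feedbacks in turn. Discard the current one when $E(t)$ reaches twice the right-hand side of (17), with $t_0$ the time at which it was switched on. No finite escape can occur between switchings.

By Corollary 1, and because (16) is strict, the list contains a solution of (16). That vector is never discarded, so switching stops at it or earlier. The last feedback satisfies $\limsup E\le2$. Hence $\limsup|z_v|\le10a_v\le C_Nb_v$. ∎

## III. Examples

The examples below are worked out analytically from the theorems.

### A. Regulation of the whole state

Consider the two-input system
$$\begin{aligned}
\dot x_1&=\gamma_1(t)x_2+\varphi_1(x_3,u_1),\\
\dot x_2&=\gamma_2(t)u_1+\varphi_2(x_3),\\
\dot x_3&=\gamma_3(t)u_2+\varphi_3(x_1,x_2,x_3,u_1)+d(t).
\end{aligned}$$
The $\varphi_i$ are unknown locally Lipschitz functions vanishing at the origin. The gains lie between unknown positive constants, and $d$ has an unknown bound. The order
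$$x_3\prec u_1\prec x_2\prec x_1\prec0\prec u_2$$
is admissible. So, for each $\varepsilon$, one controller practically stabilizes all these systems globally. If $\varphi_2$ may also depend on $x_1$, then (O1) forces $x_1\prec u_1\prec x_2$. This violates (O3), and no controller works for the enlarged class.

The obstruction need not be visible with frozen coefficients. The system
$$\dot z_1=z_2+\alpha u,\qquad\dot z_2=z_3+\beta z_2,\qquad\dot z_3=u$$
is controllable for all constants $\alpha,\beta$. Its pattern requires $u\prec z_2\prec z_3$, which violates (O3). By Theorem 2(a), no causal controller practically stabilizes it once the two terms are replaced by time-varying perturbations bounded by $C_N|u|$ and $C_N|z_2|$.

### B. Regulation of the first state

Take one chain of length $r$, regulate $z_1$, and let a bounded persistent perturbation act on the $k$-th equation. Then (4) requires $p_1\ge1$, $p_{k+1}\le0$ and concavity. Hence $p_{r+1}\le-(r-k)/k$, with equality for $p_i=1-(i-1)/k$. The least control amplitude has exact order
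$$\varepsilon^{-(r-k)/k}.$$
It stays bounded as $\varepsilon\to0$ only in the matched case $k=r$ treated in [1].

Now let $r=4$ and $k=1$, and add a perturbation bounded by $M|z_3|^q$, $q\ge1$, to the third equation. Then $p_3\le-1$ and $p_5\le-3$. Also $p_5\le2p_4-p_3\le(2q-1)p_3$. With $\bar q=\max(2,q)$, the weights $(1,0,-1,-\bar q,1-2\bar q)$ are therefore optimal. The least control amplitude has exact order
$$\varepsilon^{-\max(3,\,2q-1)} .$$
The nonlinear term does not change this order for $q\le2$, and it dominates for $q>2$.

## IV. Conclusions

For basic patterns, practical stabilization with unknown bounds is equivalent to an ordering condition on the variables. The same condition governs linear perturbations with arbitrarily large known bounds and nonlinear perturbations of unknown growth. For ordered patterns with power-law bounds, the concave dilation weights describe the cost of accuracy, and the adaptive controller attains its optimal order.

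The positive results assume exact state measurements and known signs of the gains. They are asymptotic, and prescribe neither the transient nor the convergence time. The constant $C_N$ has not been optimized. When some exponents exceed one, the ordering condition is only shown to be sufficient, and we leave the exact solvability criterion for such patterns open.
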